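# On the sublinear convergence orders of the Douglas–Rachford splitting algorithm in a fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact worst-case bound for the Douglas–Rachford splitting (DRS) method is attained by planar problems that change with the number of iterations $N$. We ask instead for which $p$ a single monotone inclusion in $\mathbb R^n$ can have squared residual $N^{-p+o(1)}$. We determine all such $p$ in every dimension except $5,6,7,8$. For $n\le4$ they form the interval $[2,\infty)$, and smaller values first appear in dimension five. For $n\ge9$ they form the interval $[p_n,\infty)$, where $p_n$ is an explicit algebraic number whose formula depends on the parity of $n$. For the four remaining dimensions we give bounds and a conjecture.

**Key words:** Douglas–Rachford splitting method, Convergence order, Averaged operators

## 1. Introduction

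Given maximally monotone operators $A,B:\mathbb R^n\rightrightarrows\mathbb R^n$, we study the problem
$$\text{find } x\in\mathbb R^n \text{ with } 0\in Ax+Bx. \tag{1}$$
The DRS method, which goes back to Douglas and Rachford [7] and Lions and Mercier [12], solves (1) using only the resolvents of $A$ and $B$. It is stated as Algorithm 1.

> **Algorithm 1** (DRS). Choose $\gamma>0$, $\lambda\in(0,2)$ and $w^1\in\mathbb R^n$. For $k=1,2,\dots$ set
>
> i) $x^k=J_{\gamma B}(w^k)$,
>
> ii) $y^k=J_{\gamma A}(2x^k-w^k)$,
>
> iii) $w^{k+1}=w^k+\lambda(y^k-x^k)$.

Thus $w^{k+1}=Tw^k$ for the DR operator $T=(1-\frac\lambda2)I+\frac\lambda2R_{\gamma A}R_{\gamma B}$. We write $r^k=w^{k+1}-w^k$ for the residual. The parameters $\gamma$ and $\lambda$ are arbitrary but fixed.

**Assumption 1.** $A$ and $B$ are maximally monotone, and $T$ has a fixed point.

The iterates then converge to a fixed point $w^\star$ [2, Theorem 26.11]. For $\lambda=1$,
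$$\|r^N\|^2\le\tfrac{(N-1)^{N-1}}{N^N}\|w^1-w^\star\|^2; \tag{2}$$
see Lieder [11] and Gu and Yang [10]. Abbaszadehpeivasti and Zamani [1] gave a short proof of (2) and showed that two lines in $\mathbb R^2$ attain it. The angle between their lines depends on $N$, and on each fixed pair of lines the method converges linearly. This raises the question of which sublinear rates a fixed problem in $\mathbb R^n$ can have.

Section 2 fixes notation. Section 3 states the answer and compares it with earlier work. Section 4 shows that slower rates are impossible. Section 5 constructs problems with the remaining rates and ends with a conjecture.

## 2. Terminology and notation

We write $J_A=(I+A)^{-1}$ and $R_A=2J_A-I$. The letters $c,C$ denote positive constants that may change from line to line. On $\mathbb C^n$ we use the Hermitian norm and the *bilinear* product $z\cdot y=\sum_jz_jy_j$.

Put $\kappa=(2-\lambda)/\lambda$. Nonexpansiveness of $R_{\gamma A}R_{\gamma B}$ is equivalent to
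$$\|Tw-Tw'\|^2+\kappa\|(T-I)w-(T-I)w'\|^2\le\|w-w'\|^2. \tag{3}$$
Hence $I-T$ is monotone, the quantities $\|w^k-w^\star\|$ and $\|w^{k+h}-w^k\|$ are nonincreasing in $k$, and
$$\kappa\sum_{j\ge k}\|r^j\|^2\le\|w^k-w^\star\|^2,\qquad \kappa\sum_{j\ge k}\|r^{j+1}-r^j\|^2\le\|r^k\|^2. \tag{4}$$

The *filter* with symbol $f(\xi)=\sum_lf_le^{\mathrm il\xi}$, $\xi\in[-\pi,\pi]$, maps a bounded sequence $(x^i)_{i\in\mathbb Z}$ to $(\sum_lf_lx^{i+l})_i$. If $f(\xi)=F(2^\phi\xi)$ with $F$ smooth and supported in $[-2,2]$, integration by parts gives
$$|f_l|\le C_d\,2^{-\phi}(1+2^{-\phi}|l|)^{-d}\quad\text{for every }d. \tag{5}$$
Here $C_d$ depends only on bounds for the derivatives of $F$. In two variables, the coefficients of $F(2^\phi\xi,2^\psi\zeta)$ are bounded by the product of two such expressions.

We use the standard Littlewood–Paley filters. Fix a smooth even function $\chi$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$ and is nonincreasing on $[0,\infty)$. Let $\eta(\xi)=\chi(\xi)-\chi(2\xi)$ for $\xi>0$, and $\eta(\xi)=0$ otherwise. For integers $\phi\ge1$, let $L_\phi$ and $P_\phi$ have the symbols $\chi(2^\phi\xi)$ and $2^\phi(e^{\mathrm i\xi}-1)\eta(2^\phi\xi)$. The filter $\bar P_\phi$ has the conjugate coefficients. For a real sequence $w$ with differences $r$,
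$$(L_\phi-L_{\phi+1})r=2^{1-\phi}\operatorname{Re}P_\phi w. \tag{6}$$

## 3. Sublinear orders of the DRS method

Davis and Yin [6, Theorem 1] proved that $\|r^N\|^2=o(1/N)$ for each fixed problem. In infinite dimension the exponent cannot be raised, by examples of Brézis and Lions [4, Remarque 4] and Davis and Yin [6, Theorem 8]. For minimization on the real line, the rate $o(1/N^2)$ is obtained in [6]. Exact rates for a family of planar feasibility problems appear in [3]. None of these results determines the rates that are possible in a given dimension $n\ge2$.

**Definition 1.** A run of Algorithm 1 has *order* $p\in\mathbb R$ if $\|r^N\|^2=N^{-p+o(1)}$. We denote by $\mathcal P_n$ the set of orders of runs in $\mathbb R^n$ under Assumption 1.

Adding an idle coordinate shows that $\mathcal P_n\subseteq\mathcal P_{n+1}$. For $n\ge7$ let $m=\lfloor(n-1)/2\rfloor$ and
$$p_n=\min_{1\le q\le2}\frac{2+q\,\Phi_n(q)}{1+\Phi_n(q)},\qquad 
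\Phi_n(q)=\begin{cases}q^{m-1},& n\text{ odd},\\ \max\{q^{m-1},\,q^m-2\},& n\text{ even}.\end{cases} \tag{7}$$
Equivalently, $p_n$ is the least $p$ such that $(p-q)\Phi_n(q)\ge2-p$ for some $q\in[1,2]$.

**Theorem 1.** *Let $\gamma>0$ and $\lambda\in(0,2)$.*

i) *If $n\le4$, then $\mathcal P_n=[2,\infty)$.*

ii) *If $n\ge9$, then $\mathcal P_n=[p_n,\infty)$.*

iii) *We have $(2^{2/3},\infty)\subseteq\mathcal P_5$, $(2^{3/5},\infty)\subseteq\mathcal P_7$ and $\mathcal P_8\subseteq[\frac32,\infty)$.*

iv) *If $n\ge9$ is odd and $p<p_n$, then every run in $\mathbb R^n$ under Assumption 1 satisfies $\liminf_NN^p\|r^N\|^2=0$, whether or not it has an order. This fails for each $p>p_n$.*

The proof is completed in Section 5. We first record some facts about (7).

At $q=1$ the fraction in (7) equals $\frac32$ and has derivative $(3-m)/4$. So for $n\ge9$ every minimizer satisfies $1<q<p_n<\frac32$. If $\Phi_n(q)=q^{m-1}$ at a minimizer, then this $q$ maximizes $(p_n-q)q^{m-1}$. Hence $q=(m-1)p_n/m$ and
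$$p_nq^{m-1}=m(2-p_n)>2,\qquad \frac{(m-1)^{m-1}}{m^m}\,p_n^m=2-p_n. \tag{8}$$
This covers all odd $n\ge9$. For instance, $p_9\approx1.486$, $p_{11}\approx1.459$ and $p_{21}\approx1.330$. The constant in (8) is that of (2) with $m$ in place of $N$. It is also the classical oscillation threshold for delay difference equations [8].

For odd $n$, (8) shows that $q^{m-1}(q-1)\to\infty$ at the minimizer. Therefore $p_{2m+2}<p_{2m+1}$ for all large $m$. Numerical evaluation of (7), which is not used below, gives $p_{2m+2}=p_{2m+1}$ up to dimension $36$, with the first strict inequality in dimension $38$.

Finally, $p_8=\frac32$. Indeed, if $1\le q\le p<\frac32$, then $(p-q)q^2\le4p^3/27<\frac12$ and $(p-q)(q^3-2)\le\frac14\cdot\frac{11}8<\frac12$.

## 4. Lower bounds on the order

Contraction semigroups act isometrically on their limit sets [5], and we develop a quantitative form of this principle. A slowly converging orbit must rotate, with ever smaller frequencies. Each rotation occupies a plane and limits the size of all later, slower motion in that plane. The orbit can therefore run out of dimensions.

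Throughout this section Assumption 1 holds and
$$\|r^k\|\ge k^{-b-o(1)},\qquad \tfrac12\le b<1,\qquad p=2b. \tag{9}$$
Values $b<\frac12$ are already excluded by (4). After translating and scaling, $w^k\to0$ and $\|w^1\|\le1$. Put $w^k=0$ for $k\le0$, and let $b'=(1+b)/2$.

For a large integer $t$ let $H_t=\lfloor2^t/(9t)\rfloor$. On $[2^t,2^{t+1})$ the nonincreasing product $\|r^k\|\|w^k\|$ lies between $2^{-2t}$ and $2$. So this interval contains a block $I_t$ of $3H_t$ integers on which $\|r^k\|$ and $\|w^k\|$ each vary by a factor of at most two. Let $v_t$ and $u_t$ be their respective maxima on $I_t$, and set
$$a(t)=-\log_2u_t,\qquad \ell(t)=(1-b)t+2a(t).$$
Both functions are nondecreasing, and $0\le a(t)\le t$. Choose indices $i_t$ independently and uniformly in the middle thirds of the blocks $I_t$.

At scale $t$ we only use filters with index $\phi\le b't$, evaluated within distance $2^{b't}$ of $i_t$. By (5), terms from outside $I_t$ then contribute $O(2^{-dt})$ for every $d$. We absorb them into the constants from now on. At such points $i$, (5) gives
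$$\|(L_\phi r)^i\|\le C2^{-\phi},\qquad\|w^i-(L_\phi w)^i\|\le C2^\phi v_t,\qquad\|(P_\phi w)^i\|\le Cu_t. \tag{10}$$

**Lemma 1.** *Let $t\le t'$ be large, $1\le\phi\le b't$ and $\phi\le\psi\le b't'$.*

i) *Let $Q=P_\psi$, or let $\psi\ge\phi+3$ and $Q\in\{\bar P_\psi,L_\psi\}$. Then*
$$\mathbb E\,|(P_\phi w)^{i_t}\cdot(Qw)^{i_{t'}}|\le C2^\phi u_t^2/H_t.$$

ii) *If $t=t'$ and $|l|,|l'|\le2^{b't}$, then*
$$\mathbb E\,|(P_\phi w)^{i_t+l}\cdot(P_\psi w)^{i_t+l'}|\le C2^\phi(2^\psi+|l-l'|)^2v_t^2/H_t.$$

*Proof.* Define
$$D(i,j)=\|w^i-w^j\|^2-\|w^{i+1}-w^{j+1}\|^2,\qquad D(i)=\|w^i\|^2-\|w^{i+1}\|^2.$$
These are nonnegative for positive indices, and
$$E(i,j):=w^{i+1}\cdot w^{j+1}-w^i\cdot w^j=\tfrac12\big(D(i,j)-D(i)-D(j)\big).$$
Telescoping along a diagonal $j-i=h$ with $i,j\ge\min I_t$ gives
$$\sum|E(i,j)|\le3u_t^2,\qquad\sum D(i,j)\le h^2v_t^2. \tag{11}$$

Let $f$ and $g$ be the symbols of $P_\phi$ and $Q$. The array $(P_\phi w)^i\cdot(Qw)^j$ is obtained from $E$ by the filter with symbol
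$$\frac{f(\xi)g(\zeta)}{e^{\mathrm i(\xi+\zeta)}-1}.$$
On the support of the numerator, $2^\phi(\xi+\zeta)\in[\frac14,4]$. So the symbol equals $2^\phi F(2^\phi\xi,2^\psi\zeta)$, where the derivatives of $F$ are bounded uniformly in $\phi$ and $\psi$. Its coefficients therefore satisfy
$$\sum|k_{h,h'}|\le C2^\phi,\qquad\sum|k_{h,h'}|(h-h')^2\le C2^{\phi+2\psi}.$$

If $t<t'$, the rectangle $I_t\times I_{t'}$ meets at most $6H_{t'}$ diagonals, and $(i_t,i_{t'})$ is uniform on $H_tH_{t'}$ points. If $t=t'$, each shift of $(i_t,i_t)$ is uniform on $H_t$ points of one diagonal. In both cases (11) bounds the expectation of each shifted value of $|E|$ inside the rectangle by $Cu_t^2/H_t$. This proves i).

In ii) the symbol vanishes on both axes, so the filter annihilates $D(i)$ and $D(j)$. We may thus replace $E$ by $\frac12D(i,j)$ and use the second bound in (11). ∎

**Lemma 2.** *Almost surely, the following statements hold for all large $t$.*

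i) *$\|r^{i_t+l}-r^{i_t}\|\le v_t/t^2$ for $|l|\le2^{t/2}t^{-6}$.*

ii) *There is an integer $\phi(t)$ with $t/2-o(t)\le\phi(t)\le bt+o(t)$ such that $z_t=(P_{\phi(t)}w)^{i_t}$ satisfies*
$$2^{\phi(t)-bt-o(t)}\le\|z_t\|\le Cu_t.$$

iii) *Let $t'\ge t$ and $y=(Qw)^{i_{t'}}$, with $Q$ as in Lemma 1 i) for $\phi=\phi(t)$. Then, uniformly in $t$ and $Q$,*
$$|z_t\cdot y|\le2^{-\ell(t)+o(t')}\|z_t\|.$$

*Proof.* By (4) and the Cauchy–Schwarz inequality, the sum of $\|r^{i_t+l+1}-r^{i_t+l}\|$ over $|l|\le2^{t/2}t^{-6}$ has expectation at most $Cv_tt^{-11/2}$. Markov's inequality and the Borel–Cantelli lemma give i).

Let $\phi_0=\lfloor t/2-7\log_2t\rfloor$. By i) and (5), $\|(L_{\phi_0}r)^{i_t}\|\ge3v_t/8$. By (10), $\|(L_\phi r)^{i_t}\|\le v_t/8$ once $\phi\ge\log_2(1/v_t)+C$. Summing (6) between these values, we find $\phi(t)$ with $\|z_t\|\ge2^{\phi(t)}v_t/(8t)$. Together with (9) and (10), this gives ii).

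For each $t'$, Lemma 1 i) concerns $O(t'^3)$ random variables. By Markov's inequality and Borel–Cantelli, for large $t'$ none of them exceeds its bound by a factor greater than $t'^5$. Dividing by the lower bound for $\|z_t\|$ gives iii). ∎

### 4.1. Counting planes of rotation

**Theorem 2.** *Let $n\ge7$, and let (9) hold with $p<\frac32$. If $n$ is even, suppose also that the run has order $p$. Then $p\ge p_n$.*

*Proof.* Fix indices $i_t$ for which Lemma 2 holds.

*Step 1: the scales at which the frequency changes.* For large $\psi$, let $\tau(\psi)$ be the largest $t$ with $\phi(t)\le\psi$. Then $\tau$ is nondecreasing and $\psi\le\tau(\psi)\le3\psi$. By the pigeonhole principle, each interval $[\varphi,\varphi+2\sqrt\varphi]$ with $\varphi$ large contains an integer $\psi$ with $\tau(\psi+2)-\tau(\psi)\le C\sqrt\psi$.

Start with one such $\psi_1$. Given $\psi_l$, put
$$t_l=\tau(\psi_l),\qquad t_l^+=\tau(\psi_l+2)+1,$$
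and choose $\psi_{l+1}$ as above with $\varphi=\phi(t_l^+)$. Then $t_l<t_l^+\le t_{l+1}=O(t_l)$ and $t_l^+=t_l+o(t_l)$. Moreover,
$$\phi(t_l)\le\psi_l,\qquad\psi_l+3\le\phi(t_l^+)\le\psi_{l+1}, \tag{12}$$
and $\phi(t_l^+)\ge\psi_{l+1}-o(t_l)\ge t_{l+1}/2-o(t_l)$.

Write $a_l=a(t_l)$, $\ell_l=\ell(t_l)$ and $s_{l+1}=bt_l-t_{l+1}/2$. Lemma 2 ii) gives
$$\|z_{t_l^+}\|\ge2^{-s_{l+1}-o(t_l)},\qquad 0\le a_l\le s_{l+1}+o(t_l). \tag{13}$$

*Step 2: the dimension count.* Choose $\varepsilon_l=o(t_l)$, with $\varepsilon_l/t_l\to0$ so slowly that $\varepsilon_l$ exceeds each error term below by an amount tending to infinity. In particular, $s_l+\varepsilon_l\ge0$. Fix a large $l_0$. For $l\ge l_0$ and $x>0$ let
$$\mathcal I=\{j\in[l_0,l]:\ s_j+\varepsilon_j<x<\ell_j\}.$$
We claim that
$$2|\mathcal I|\le n,\qquad\text{and}\qquad 2|\mathcal I|=n\ \Longrightarrow\ x\le a_l+\varepsilon_l. \tag{14}$$

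To the least $j\in\mathcal I$ assign the vector $z_{t_j}$, and to every other $j\in\mathcal I$ assign $z_{t_{j-1}^+}$. Each selected scale $t$ satisfies $t\le t_l$ and $\ell(t)>x$. By (12), the values $\phi(t)$ increase by at least three from one selected scale to the next.

Normalize these vectors and their conjugates. By Lemma 2 iii) and (13), the Hermitian product of two vectors belonging to $j'<j$ has modulus at most $2^{-x+s_j+o(t_j)}$. The product of a normalized $z_t$ with its own conjugate has modulus at most
$$2^{-\ell(t)+bt-\phi(t)+o(t)}\le2^{-(3/2-p)t+o(t)}.$$
For large $l_0$ all these moduli are below $1/(2n)$. The Gram matrix of any $n+1$ or fewer of the vectors then has eigenvalues at least $\frac12$. Hence $2|\mathcal I|\le n$.

Suppose equality holds, so that $n$ is even. The vectors then form a basis, and the norm of any vector is at most $C$ times its largest product with them. Put $y=(L_{\psi_l+3}w)^{i_{t_l}}$, which is allowed because $\psi_l+3\le\phi(t_l^+)\le b't_l$. Lemma 2 iii) shows that both $y$ and $z_{t_l^+}$ have norm at most $2^{-x+o(t_l)}$. Since the run has order $p$, (10), (12) and Lemma 2 ii) give
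$$\|w^{i_{t_l}}-y\|\le2^{\psi_l-bt_l+o(t_l)}\le2^{o(t_l)}\|z_{t_l^+}\|.$$
Thus $u_{t_l}\le2^{-x+o(t_l)}$, which proves (14).

Let $e=1$ for even $n$ and $e=0$ for odd $n$. Since $\ell_j$ is nondecreasing, (14) implies
$$\#\{j\in[l_0,l-m]:\ell_j>x\}\le\#\{j\in[l_0,l]:s_j+\varepsilon_j\ge x\}+e\,\mathbf 1_{\{x\le a_l+\varepsilon_l\}}.$$
Integrating over $x>0$ yields
$$\sum_{j=l_0}^{l-m}\ell_j\le\sum_{j=l_0}^{l}(s_j+\varepsilon_j)+e(a_l+\varepsilon_l). \tag{15}$$

*Step 3: averaging.* Let $q=\limsup t_l^{1/l}$. By (13), $1\le q\le p$. We use weights in the manner of Patterson [13]. Given $\delta>0$ and $M$, put $\omega_1=1$ and
$$\omega_l/\omega_{l+1}=\max\{1,q-\delta\}\quad(l<M),\qquad \omega_l/\omega_{l+1}=q+\delta\quad(l\ge M).$$
The sum $\Omega=\sum\omega_lt_l$ is finite and tends to infinity with $M$. Let $\delta\to0$ and $M\to\infty$ in such a way that $\Omega\to\infty$ and $\Omega^{-1}\sum\omega_la_l$ has a limit $\bar a$.

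In this limit, terms of size $o(t_l)$ contribute $o(\Omega)$ to a weighted sum, and $\omega_l/\omega_{l+1}\to q$ uniformly. So (13) gives $0\le\bar a\le(p-q)/2$. Multiply (15) by $\omega_l-\omega_{l+1}\ge0$, sum over $l$ and divide by $\Omega$. We obtain
$$q^{-m}(1-b+2\bar a)\le\frac{p-q}{2q}+e\Big(1-\frac1q\Big)\bar a.$$

If $e=0$, this inequality remains true with $\bar a$ replaced by $0$. If $e=1$, it is affine in $\bar a$, so it remains true at $0$ or at $(p-q)/2$. These two substitutions give, respectively,
$$(p-q)q^{m-1}\ge2-p\qquad\text{and}\qquad(p-q)(q^m-2)\ge2-p.$$
Hence $p\ge p_n$. ∎

### 4.2. Dimensions at most four

In dimension four we show that the frequency can only change while the residuals span the whole space. Suppose $n=4$ and the run has order $p=2b<2$. Put $\varepsilon=(1-b)/100$. Call $t$ *flat* if some unit vector $e\in\mathbb R^4$ satisfies
$$\sum_{k\in I_t}|r^k\cdot e|\le2^{-20\varepsilon t}H_tv_t.$$

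Let $d_t(h)=\|w^{i_t+h}-w^{i_t}\|$. Let $h_t$ be the least $h\in\{1,2,4,\dots\}$ with $d_t(2h)\le(2-1/t)d_t(h)$. Every power of two $h\le\min\{h_t,2^t\}$ satisfies $d_t(h)\ge hv_t/4$, while $d_t\le2u_t$. Together with Lemma 2 i), this gives
$$2^{t/2-o(t)}\le h_t\le8u_t/v_t,\qquad d_t(h_t)\ge h_tv_t/4. \tag{16}$$

**Lemma 3.** *Almost surely, for every large flat $t$ we have $h_{t'}\le Cth_t$ whenever $t<t'\le(1+\varepsilon)t$.*

*Proof.* Put $\delta=2^{-20\varepsilon t}$. Let $j_0$ be the power of two in $[2^{\varepsilon t},2^{\varepsilon t+1})$, and let $\nu=tj_0$. For a power of two $g\in[2^{t/4},2^{bt}]$ and $0\le j\le\nu$, define
$$c_j=\frac1{gv_t}\sum_{l=jg}^{(j+1)g-1}r^{i_t+l},\qquad y_j=\frac1{gv_t}\sum_{l=jg}^{(j+1)g-1}\ \sum_{\delta g\le2^\phi\le1/(\delta v_t)}2^{-\phi}(P_\phi w)^{i_t+l}.$$
Then $\|c_j\|\le1$. By (6) and (10), $\|c_j-2\operatorname{Re}y_j\|\le C\delta$.

Each of the quantities
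$$|y_j\cdot e|,\qquad|y_j\cdot y_{j'}|,\qquad|c_{j+1}\cdot c_{j'+1}-c_j\cdot c_{j'}| \tag{17}$$
has expectation at most $Ct\delta$:

- For the first, use flatness and the fact that $2^{-\phi}P_\phi w$ is obtained from $r$ by a filter whose coefficients have bounded absolute sum.
- For the second, Lemma 1 ii) gives the bound $Ct^2\nu^2\delta^{-3}/(v_tH_t)=2^{-38\varepsilon t+o(t)}$.
- For the third, polarization expresses the difference through $4g$ values of $D$ at lags at most $\nu g$. So (11) gives the bound $C\nu^2g/H_t$.

There are $2^{2\varepsilon t+o(t)}$ such quantities, counting all choices of $g$. By Markov's inequality and Borel–Cantelli, for large flat $t$ all of them are at most $2^{-17\varepsilon t}$. We now take $g=h_t/(2j_0)$, which is admissible by (16).

Let $Y$ be the complex matrix whose columns are the projections of the $y_j$ orthogonal to $e$, written in a real orthonormal basis of $e^\perp$. Its second singular value satisfies $\sigma_2^2\le\|Y^TY\|$. Indeed, suppose $\sigma_2>0$. The span of the first two left singular vectors meets its conjugate nontrivially in $\mathbb C^3$. It therefore contains a real unit vector $Y\beta$ with $\|\beta\|\le1/\sigma_2$, and $1=\beta^TY^TY\beta$.

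By (17), all $y_j$ are thus within $2^{-8\varepsilon t+o(t)}$ of one complex line. So all $c_j$ are within $2^{-8\varepsilon t+o(t)}$ of one real plane. Let $X$ and $X'$ be the $2\times\nu$ matrices formed by the projections of $c_0,\dots,c_{\nu-1}$ and $c_1,\dots,c_\nu$ onto this plane. Then $\|X^TX-X'^TX'\|\le2^{-15\varepsilon t+o(t)}$.

The Powers–Størmer inequality [14] states that $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_1$ for positive semidefinite matrices, where $\|\cdot\|_1$ is the trace norm. For $G=X^TX$ and $G'=X'^TX'$ it gives
$$\min_{U\in O(2)}\|X'-UX\|_F^2=\operatorname{tr}(G+G')-2\|G^{1/2}G'^{1/2}\|_1\le\|G-G'\|_1\le4\|G-G'\|.$$
For a minimizer $U$, the map $U^2$ is a rotation, say through $\pm\vartheta$ with $\vartheta\in[0,\pi]$. When we sum the $c_j$, the errors accumulate to at most $\nu^22^{-7\varepsilon t}=o(1)$. Hence there is $\mu\in[0,2]$ such that
$$\frac{d_t(2jg)}{gv_t}=\mu\Big|\sum_{l<j}e^{\mathrm il\vartheta}\Big|+o(1)\qquad(2j\le\nu), \tag{18}$$
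where the sum starts at $l=0$.

Taking $j=j_0$ and using (16) shows that $j_0\vartheta\le C$. Comparing $j=j_0$ with $j=2j_0$ and using the definition of $h_t$ gives $|1+e^{\mathrm ij_0\vartheta}|\le2-1/(2t)$. Thus $j_0\vartheta\ge t^{-1/2}$.

Let $j$ be the integer nearest to $2\pi/\vartheta$, and put $h=2jg$. Then $cj_0\le j\le C\sqrt t\,j_0$, and the sum in (18) has modulus at most one. Therefore $h\le C\sqrt t\,h_t$ and $d_t(h)\le C2^{-\varepsilon t}hv_t$.

If $t<t'\le(1+\varepsilon)t$, then $v_{t'}\ge2^{-b\varepsilon t-o(t)}v_t$. Consequently $\|w^{k+h}-w^k\|\le hv_{t'}/8$ for all $k\ge i_{t'}$. By (16) and the triangle inequality,
$$h_{t'}v_{t'}/4\le d_{t'}(h_{t'})\le h_{t'}v_{t'}/8+hv_{t'}.$$
So $h_{t'}\le8h$. ∎

**Theorem 3.** *No run in $\mathbb R^4$ has order $p<2$.*

*Proof.* Suppose there is such a run, and fix indices for which Lemmas 2 and 3 hold. Put $f(t)=bt-a(t)$. By (16),
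$$t/2-o(t)\le\log_2h_t\le f(t)+o(t).$$

For every large $t$ there is a non-flat scale in $[t,2f(t)+o(t)]$. To see this, let $t''$ be the first non-flat scale in $[t,3t]$, or $3t$ if there is none. A bounded number of applications of Lemma 3 gives $\log_2h_{t''}\le f(t)+o(t)$. Hence $t''\le2f(t)+o(t)<3t$.

Now let $t$ be non-flat, $t'>t$ and $j=i_{t'}$. For $k\in I_t$, monotonicity of $I-T$ gives
$$-r^k\cdot w^j\le-r^k\cdot w^k+2u_tv_{t'}.$$
The terms $-r^k\cdot w^k$ are nonnegative, and by (4) their sum is at most $Cu_t^2$. Also $|\sum_{k\in I_t}r^k\cdot w^j|\le2u_t^2$. Thus
$$\sum_{k\in I_t}|r^k\cdot w^j|\le C(u_t^2+H_tu_tv_{t'}).$$
Since $t$ is not flat, it follows that
$$a(t')\ge\min\{2a(t)+(1-b)t,\ a(t)+b(t'-t)\}-20\varepsilon t-o(t'). \tag{19}$$

Choose $t'$ as the first scale after $t$ with $f(t')>f(t)+21\varepsilon t$. The function $f$ increases by at most one per step, so $f(t')\le(b+21\varepsilon)t+1$ and $t'=O(t)$. The choice of $t'$ rules out the second entry of the minimum in (19). Hence $a(t')\ge2a(t)+1$.

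There is a further non-flat scale $t''\in[t',(p+43\varepsilon)t]$, and it satisfies $a(t'')\ge2a(t)+1$. Since $p+43\varepsilon<2$, repeating this step contradicts $a(t)\le t$. ∎

## 5. Sharpness of the bounds

We prescribe an orbit and then extend it to an operator, a device used for example by Genel and Lindenstrauss [9]. The orbit consists of spirals that use $M$ planes in turn. A spiral that lasts until iteration $K$ turns by roughly $K^{-1/2}$ per step, as in the examples of [1, 10].

Starting a spiral, stopping it and reusing its plane may each violate (3). One slowly contracting component compensates for all these violations. In odd dimension it is an additional real coordinate. In even dimension it can be the next spiral to take over, which produces the second branch of (7).

**Theorem 4.** *Let $M\ge2$ and $1<q<p<2$. Suppose that one of the following holds.*

(I) *$n=2M+1$, $pq^{M-1}>2$ and $(p-q)q^{M-1}\ge2-p$, the last inequality being strict if $p\ge\frac32$.*

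(II) *$n=2M$ and $(p-q)(q^{M-1}-2)\ge2-p$.*

*Then there is a problem in $\mathbb R^n$ satisfying Assumption 1, with $B=0$, and a run such that*
$$cN^{-p}(\ln N)^{-4}\le\|r^N\|^2\le CN^{-p}\qquad(N\ge2).$$

*Proof.* *Step 1: the orbit.* Put $b=p/2$ and $\sigma=(p-q)/2$. For large $j$ let
$$K_j=\exp(q^j-j^2),\qquad\Lambda_j=\ln K_j,\qquad\theta_j=K_j^{-1/2}/\Lambda_j,\qquad\alpha_j=K_j^{1/2}K_{j-1}^{-b}.$$
The numbers $\alpha_j=K_{j-1}^{-\sigma+o(1)}$ decrease to zero. Define
$$g_j(x)=\frac{K_j^{1/2}}{K_{j-1}^b\ln x+x^b},\qquad\rho_j(x)=\Big(1-\chi\Big(\frac x{4K_{j-M}}\Big)\Big)\chi\Big(\frac x{K_j}\Big)g_j(x).$$
For large $x$ we have $g_j\le\alpha_j$ and $\theta_jg_j\le\min\{x^{-b},K_{j-1}^{-b}\}$. Both $g=g_j$ and $g=1/\ln x$ satisfy
$$\frac g{x\ln x}\le-g'\le\frac gx,\qquad\frac g{(x\ln x)^2}\le g''\le\frac{3g}{x^2}. \tag{20}$$
Moreover, $|\rho_j'|\le Cg_j/x$ and $|\rho_j''|\le Cg_j/x^2$.

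Place the spiral $z_j^k=\rho_j(k)e^{\mathrm ik\theta_j}$ in coordinate $j\bmod M$ of $\mathbb C^M$. It is supported in $[4K_{j-M},2K_j]$, so spirals that share a coordinate have separated supports. Let $w^k$ be the sum of the spirals. In case (I), append the real coordinate $1/\ln k$. Then $w^k\to0$.

Write $\Delta$ for the forward difference. Every coordinate of $\Delta w^k$ is $O(k^{-b})$. For $K_{j-1}\le k\le K_j$ we have $|\Delta z_j^k|\ge c\theta_jg_j(k)\ge ck^{-b}/\ln^2k$. So the increments have the required size.

For large $k<k'$ and a sequence $x$, put
$$\mathcal Q(x)=\|x^k-x^{k'}\|^2-\|x^{k+1}-x^{k'+1}\|^2-\kappa\|\Delta x^k-\Delta x^{k'}\|^2.$$
We show that $\mathcal Q(w)\ge0$. Let $\delta=\min\{1,(k'-k)/k\}$, and define $l$ by $10K_{l-1}<k\le10K_l$. At most $2M$ spirals contribute to $\mathcal Q(w)$, and all of them have $j\ge l$.

*Step 2: a single spiral.* Fix $j\ge l$ and drop it from $\rho_j$ and $\theta_j$. Put
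$$G=g_j(k),\qquad\mu=\tfrac12(\rho(k)+\rho(k+1)),\qquad d=\rho(k)-\rho(k+1),\qquad E=|1-e^{\mathrm i(k'-k)\theta}|.$$
Define $\mu'$ and $d'$ in the same way at $k'$. Then $\theta^2\le1/k$, $E\le(2+\theta k)\delta$, and
$$\mu,\mu'\le G,\qquad|d|,|d'|\le CG/k,\qquad|\mu-\mu'|\le CG\delta,\qquad|d-d'|\le CG\delta/k.$$

The first two terms of $\mathcal Q(z_j)$ together equal $2(\mu-\mu')(d-d')+(d\mu'+d'\mu)E^2$. Also $\Delta z_j^k=e^{\mathrm i(k+1/2)\theta}\zeta$, where $\zeta=-d\cos\frac\theta2+2\mathrm i\mu\sin\frac\theta2$. With $\zeta'$ defined likewise,
$$|\Delta z_j^k-\Delta z_j^{k'}|^2\le2|\zeta-\zeta'|^2+2|\zeta||\zeta'|E^2.$$
Consequently
$$\mathcal Q(z_j)\ge2(\mu-\mu')(d-d')+XE^2-CG^2\delta^2(k^{-2}+\theta^2), \tag{21}$$
where
$$X=d\mu'+d'\mu-2\kappa\theta(|d|\mu'+|d'|\mu)-2\kappa\theta^2\mu\mu'.$$
We always have $|X|\le CG^2/k$. If $k\ge8K_{j-M}$, then (20) gives $d\ge c\mu/(K_j\Lambda_j)$ and $d'\ge c\mu'/(K_j\Lambda_j)$. Since $\theta^2=1/(K_j\Lambda_j^2)$, in that case $X\ge0$.

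Call the spiral *mature* if $8K_{j-M}\le k\le K_j/\Lambda_j^2$. For a mature spiral, (20) gives
$$\mu-\mu'\ge cG\delta/\ln k,\qquad d-d'\ge cG\delta/(k\ln^2k).$$
The second bound follows from convexity when $k'+1\le K_j$. Otherwise it follows from $d\ge cG/(k\ln k)$ and $d'\le CG/K_j$. Since $\theta^2\le1/(k\ln^4k)$, inequality (21) yields
$$\mathcal Q(z_j)\ge cG^2\delta^2/(k\ln^3k). \tag{22}$$
The same argument with $\theta=0$ applies to the real coordinate, with $G=1/\ln k$.

The spiral $l+1$ is always mature. In case (I) put $V=1/\ln k$ and $\tau=0$. In case (II) put $V=g_{l+1}(k)\ge c\alpha_{l+1}/\Lambda_l$ and $\tau=\sigma$. In both cases $V\ge K_l^{-\tau-o(1)}$. By (22), one component contributes at least $c\Gamma$ to $\mathcal Q(w)$, where
$$\Gamma=V^2\delta^2/(k\Lambda_l^3).$$

*Step 3: every negative contribution is $o(\Gamma)$.* There are three kinds.

First, suppose $k>K_j/\Lambda_j^2$. Then $j=l$, $X\ge0$ and $G\le K_l^{1/2-b+o(1)}$. By (21), $\mathcal Q(z_j)\ge-CG^2\delta^2/k$. This loss is $o(\Gamma)$ because $b-\frac12>\sigma\ge\tau$.

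Second, suppose $k<8K_{j-M}$. Then $j\ge l+M$, and (21) gives $\mathcal Q(z_j)\ge-C(G+G\theta k)^2\delta^2/k$. Here
$$G\le K_l^{-\sigma q^{M-1}+o(1)},\qquad G\theta k\le K_l^{1-bq^{M-1}+o(1)}.$$
The loss is therefore $o(\Gamma)$ provided that $bq^{M-1}>1+\tau$. In case (I) this is assumed. In case (II) it follows from $q^{M-1}>2$ and $2b-\sigma=b+q/2>1$.

Third, two spirals $j<j'$ in the same coordinate may produce a cross term. This requires $z_j$ to be nonzero at $k$ or $k+1$, and $z_{j'}$ to be nonzero at $k'$ or $k'+1$. Then $\delta\ge\frac12$ and $j'\ge l+M$. The cross term has modulus at most
$$Cg_j(k)(\theta_j+1/k)\alpha_{j'}\le Ck^{-b}\alpha_{l+M}\le CK_l^{1-b}\alpha_{l+M}/k.$$
From the definitions,
$$\ln\big(K_l^{1-b}\alpha_{l+M}\big)=(1-b-\sigma q^{M-1})q^l-(\tfrac32-p)l^2+O(l),$$
$$\ln\big(K_l^{1-b}\alpha_{l+M}/\alpha_{l+1}^2\big)=\big(1-b-\sigma(q^{M-1}-2)\big)q^l-\tfrac12l^2+O(l).$$
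For large $l$, the first expression is at most $-cl^2$ in case (I), and the second is at most $-cl^2$ in case (II). Since $\ln\Lambda_l=O(l)$, the cross term is $o(\Gamma)$.

All these estimates are uniform in $k'$. So there is $k_0$ such that $\mathcal Q(w)\ge0$ whenever $k_0\le k<k'$.

*Step 4: the operator.* The inequalities $\mathcal Q(w)\ge0$ say that the map $w^k\mapsto w^k+\frac2\lambda\Delta w^k$, $k\ge k_0$, is well defined and nonexpansive. By Kirszbraun's theorem it extends to a nonexpansive map $S$ on $\mathbb R^n$, and $S0=0$ by continuity. By Minty's correspondence [2, Chapter 23], $S=R_{\gamma A}$ for a maximally monotone $A$. With $B=0$, Algorithm 1 started at $w^{k_0}$ generates the constructed orbit. ∎

*Proof of Theorem 1.* The exclusion of smaller orders in i)–iii) follows from Theorems 2 and 3, the inclusion $\mathcal P_n\subseteq\mathcal P_{n+1}$ and $p_8=\frac32$. Theorem 2 also gives the first statement of iv). The second statement of iv) follows from ii). It remains to realize the stated orders.

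For $p\ge2$ take $w^k=g(k+k_0)\in\mathbb R$, where $g(x)=x^{1-p/2}$ if $p>2$ and $g(x)=1/\ln x$ if $p=2$. For large $k_0$, the numbers $d_k=w^k-w^{k+1}$ satisfy $0\le d_k-d_{k+1}\le\lambda d_k$. Summing gives $0\le d_k-d_{k'}\le\lambda(w^k-w^{k'})$, and hence $\mathcal Q(w)\ge0$. Step 4 above then shows that $[2,\infty)\subseteq\mathcal P_1$.

Let $n\ge9$ and $p_n\le p<2$, and let $q$ be a minimizer in (7). If $\Phi_n(q)=q^{m-1}$, then (8) and $p_n<\frac32$ show that (I) holds with $M=m$, in dimension $2m+1\le n$. Otherwise (II) holds with $M=m+1$. Thus $p\in\mathcal P_n$.

Finally, let $M\in\{2,3\}$ and $2^{M/(2M-1)}<p<2$. At $q=(2/p)^{1/(M-1)}$ we have $1<q<p$ and $(p-q)q^{M-1}=2-q^M>2-p$. So (I) holds for slightly larger $q$, which gives the first two inclusions in iii). ∎

Section 4 uses only (3), and the examples have $B=0$. Theorem 1 therefore also holds for the relaxed proximal point method and for the Krasnoselskii–Mann iteration with constant relaxation. The examples are general monotone inclusions, and we make no sharpness claim for convex feasibility problems.

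We have not determined $\mathcal P_n$ for $5\le n\le8$. Its infimum lies between $\frac32$ and $2^{2/3}\approx1.587$ for $n=5,6$, and between $\frac32$ and $2^{3/5}\approx1.516$ for $n=7,8$. The gap comes from the condition $pq^{M-1}>2$, which lets a new spiral start and has no counterpart in Theorem 2. We expect this condition to reflect a real obstruction, at least in the first two of these dimensions.

**Conjecture 1.** $\inf\mathcal P_5=\inf\mathcal P_6=2^{2/3}$.

## References

[1] Abbaszadehpeivasti H, Zamani M (2025) On the convergence rate of the Douglas-Rachford splitting algorithm. arXiv:2509.06676.

[2] Bauschke HH, Combettes PL (2017) *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. (Springer).

[3] Bauschke HH, Dao MN, Noll D, Phan HM (2015) Proximal point algorithm, Douglas-Rachford algorithm and alternating projections: a case study. arXiv:1501.06603.

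[4] Brézis H, Lions PL (1978) Produits infinis de résolvantes. *Israel J. Math.* 29:329–345.

[5] Dafermos CM, Slemrod M (1973) Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.* 13:97–106.

[6] Davis D, Yin W (2016) Convergence rate analysis of several splitting schemes. *Splitting Methods in Communication, Imaging, Science, and Engineering*, 115–163 (Springer). Theorem numbers refer to arXiv:1406.4834.

[7] Douglas J, Rachford HH (1956) On the numerical solution of heat conduction problems in two and three space variables. *Trans. Amer. Math. Soc.* 82:421–439.

[8] Erbe LH, Zhang BG (1989) Oscillation of discrete analogues of delay equations. *Differential Integral Equations* 2:300–309.

[9] Genel A, Lindenstrauss J (1975) An example concerning fixed points. *Israel J. Math.* 22:81–86.

[10] Gu G, Yang J (2019) Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495.

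[11] Lieder F (2018) *Projection Based Methods for Conic Linear Programming: Optimal First Order Complexities and Norm Constrained Quasi Newton Methods*. Ph.D. thesis, Heinrich-Heine-Universität Düsseldorf.

[12] Lions PL, Mercier B (1979) Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16:964–979.

[13] Patterson SJ (1976) The limit set of a Fuchsian group. *Acta Math.* 136:241–273.

[14] Powers RT, Størmer E (1970) Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16:1–33.
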